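# Honest error bounds for conditional density estimates based on repeated observations

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $l$ responses at each of $N$ random covariates in $[0,1]^d$. The conditional density has bounded support and known Hölder smoothness of order at most one in the response. We ask for an estimate together with a data-dependent bound on its $L_1$-error which is valid without any smoothness in the covariate. We determine how small this bound can be when the density is Hölder continuous in the covariate in total variation. Our lower and upper bounds agree up to constants below a critical dimension and up to logarithmic factors otherwise. For Lipschitz smoothness and fixed $l\ge2$, the bound can attain the estimation rate $N^{-1/(d+3)}$ up to a logarithmic factor if and only if $d\in\{2,3\}$. For fixed $l\ge2$ we also determine the effect of dependent measurement errors of known average size.

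**Keywords** Conditional density estimation · $L_1$-error · Confidence sets · Minimax lower bound · Measurement errors

## 1 Introduction

A basic task in nonparametric statistics is to estimate how the distribution of a response depends on a covariate. Bott and Kohler (2017) studied this task for repeated observations. Let $X_1,\dots,X_N$ be independent with distribution $\mu$ on $[0,1]^d$. Given the covariates, let
$$Y^{(i)}_1,\dots,Y^{(i)}_l\qquad(i=1,\dots,N)$$
be independent, where the responses in the $i$th group have density $f(\cdot,X_i)$. The error of an estimate $\hat f$ is
$$\|\hat f-f\|_\mu=\int\!\!\int|\hat f(y,x)-f(y,x)|\,dy\,\mu(dx).$$
For $r,\alpha\in(0,1]$ consider the following conditions.

**(A1)** Every $f(\cdot,x)$ is a density which vanishes outside $[0,1]$ and satisfies $|f(u,x)-f(v,x)|\le L|u-v|^r$ for $u,v\in\mathbb R$.

**(A2)** $\int|f(y,x)-f(y,x')|\,dy\le\Lambda\|x-x'\|^\alpha$ for all $x,x'$.

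Put $s=1/r$ and $D=d/\alpha$. Under (A1) and (A2), the kernel estimate of Bott and Kohler (2017, Corollary 2) has expected error of order at most
$$(Nl)^{-1/(2+s+D)}+N^{-1/(1+D)}.\tag{1}$$
For $l=1$ this rate is minimax (Li et al. 2022). The upper bound in the Lipschitz case goes back to Györfi and Kohler (2007).

The bound (1) is only useful to someone who knows that (A2) holds. Remark 5 of Bott and Kohler (2017) asks whether the smoothness conditions are needed. We study an inferential version of this question: can knowledge of (A2) be replaced by the data? We look for a statistic $\hat\rho$ such that
$$\mathbf P\{\|\hat f-f\|_\mu\le\hat\rho\}\ge1-\gamma\tag{2}$$
holds under (A1) alone, and such that $\hat\rho$ is small if (A2) happens to hold.

This is a problem about honest adaptive confidence balls. In $L_2$, such balls typically adapt over a range in which the smoothness varies by a factor of two; see Robins and van der Vaart (2006), Bull and Nickl (2013) and, for binary regression, Aronow and Lopatto (2026). Carpentier (2013) treats $L_p$. With one response per continuous covariate and no smoothness, shrinking confidence sets do not exist (Barber 2020). Carpentier et al. (2018), Lee and Barber (2021) and Johnson et al. (2024) showed that repeated responses help, because products of residuals estimate a squared error without bias. These papers do not determine the optimal radius for the class given by (A1) and (A2).

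This literature suggests that two responses per covariate should suffice whenever the estimation rate is slow enough, hence in all large dimensions. We show that this is false. For $D>2+s$ a further lower bound appears, because (A2) controls only an integral over $y$. For fixed $l$ it exceeds the estimation rate by a power of $N$. This remains so even if (A2) is known to hold with an exponent arbitrarily close to, but smaller than, $\alpha$. We also construct a procedure which does not use $\alpha$, $\Lambda$ or $\mu$ and matches our lower bounds for all $N,l\ge2$, up to logarithmic factors when $D\ge2+s$.

Several tools are borrowed. Moment matching for the $L_1$-norm is due to Lepski et al. (1999). The geometric mean of tolerance and noise level which drives our lower bound is known from tolerant testing (Canonne et al. 2022; Kania et al. 2025). The upper bound combines the products of residuals mentioned above with a variant of the intersection of confidence intervals of Goldenshluger and Nemirovski (1997).

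We use the following notation. $\|x\|$ is the maximum norm. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to functions of $y$, and TV is the total variation distance. We fix $L\ge8$, $\Lambda>0$ and $\gamma\in(0,1/8]$, and we assume $N\ge2$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d,r,\alpha,L,\Lambda,\gamma$.

Section 2 states the results, Sect. 3 specializes them to the Lipschitz case, and Sect. 4 contains the proofs.

## 2 Main results

Let $\mathcal F$ be the class of measurable $f$ satisfying (A1), and let $\mathcal F_\alpha$ be the subclass satisfying (A2). For comparison, let $\mathcal G_\alpha\subset\mathcal F_\alpha$ be the subclass in which (A2) holds with the $L_2$-norm in place of the $L_1$-norm. A pair $(\hat f,\hat\rho)$ with $\hat\rho\ge0$ is *honest* on a class if (2) holds for all its members. Set
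$$R(\mathcal H)=\inf_{(\hat f,\hat\rho)}\ \sup_{f\in\mathcal H,\ \mu}\mathbf E\hat\rho,$$
where the infimum is over all pairs which are honest on $\mathcal F$ for every $\mu$.

Three rates occur. The first two are
$$\varepsilon=\varepsilon_1+N^{-1/D}\quad\text{with}\quad\varepsilon_1=(Nl)^{-1/(2+s+D)},\qquad\tau=(1+Nl(l-1))^{-1/(4+s)}.$$
For $D\ge2+s$ and $\vartheta\in(0,1)$ define
$$\omega_\vartheta=\min\Big\{(Nl)^{-\frac{1+\vartheta}{2D+2\vartheta(2+s)}},\ N^{-\frac1{2D}}\,l^{-\frac1{4+2s}}\Big\}.$$
Equivalently,
$$\omega_\vartheta^2=\varepsilon_1^2\,(t/\varepsilon_1)^{1-D/(2+s)},\qquad\text{where }t=\max\big\{N^{-1/D},(Nl)^{-1/(D+\vartheta(2+s))}\big\}.\tag{3}$$
The third rate is $\omega=\omega_{1/(1+s)}$ if $D\ge2+s$, and $\omega=0$ otherwise.

**Theorem 1** *Let $l\ge1$, let $\mu$ be uniform and let $(\hat f,\hat\rho)$ be honest on $\mathcal F$. Then*
$$\sup_{f\in\mathcal F_\alpha}\mathbf E\hat\rho\ge c\Big(\varepsilon+\tau+\frac{\omega}{\log^2N}\Big)\qquad\text{and}\qquad\sup_{f\in\mathcal G_\alpha}\mathbf E\hat\rho\ge c(\varepsilon+\tau).$$

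The third term does not depend on very irregular members of $\mathcal F$.

**Theorem 2** *Let $l\ge1$, $D\ge2+s$, $0<\beta<\alpha$ and $\vartheta=\max\{\beta/\alpha,1/(1+s)\}$. Let $\mu$ be uniform and let $(\hat f,\hat\rho)$ be honest on $\mathcal F_\beta$. Then*
$$\sup_{f\in\mathcal F_\alpha}\mathbf E\hat\rho\ge c\,\frac{\omega_\vartheta}{\log^2N}.$$

*Remark 1* If $D>2+s$ and $l$ is fixed, then by (3) the ratio $\omega_\vartheta/\varepsilon$ grows like a positive power of $N$ for every $\beta<\alpha$. So honest balls cannot adapt over any interval $[\beta,\alpha]$, however short.

Next we define our procedure for $l\ge2$. Let $K(u)=(1-|u|)_+$ and $K_h=K(\cdot/h)/h$. By the kernel estimate of $n$ responses we mean the average of their functions $K_h(\cdot-Y)$ with $h=n^{-s/(2+s)}$.

The first $N_1=\lfloor N/2\rfloor$ groups are used for learning and the others for testing. Let $\mathcal K$ be the set of integers $k\ge0$ with $2^k\le N_1$. For $k\in\mathcal K$, let $\hat f_k(\cdot,x)$ be the kernel estimate of all responses in the $2^k$ learning groups whose covariates are nearest to $x$. Ties are broken by index. Put $m_j=(2^jl)^{-1/(2+s)}$ for $j\ge-1$.

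Consider a test group $i$. Split its responses into a first part of size $l_1=l-l_2$ and a second part of size $l_2=\max\{2,\lceil l/2\rceil\}$. Let $\varphi_j=\hat f_j(\cdot,X_i)$ for $j\in\mathcal K$. Let $\varphi_{-1}$ be the kernel estimate of the first part, with $\varphi_{-1}=0$ if $l=2$. For given $k\in\mathcal K$ set $w_j=6L(k-j+1)m_j$ and define pointwise
$$g_k=\varphi_k,\qquad g_j=\operatorname{median}\{\varphi_j-w_j,\ g_{j+1},\ \varphi_j+w_j\}\quad(j=k-1,\dots,-1).\tag{4}$$
Let $g=\min\{g_{-1},L\}\,\mathbb 1_{[0,1]}$, so that $0\le g\le L$. With $h=\tau^s$ put
$$T_{k,i}=\min\{2,\|\varphi_k-g\|_1\},$$
$$U_{k,i}=\frac1{l_2(l_2-1)}\sum_{a\ne b}\big\langle K_h(\cdot-Y_a^{(i)})-g,\ K_h(\cdot-Y_b^{(i)})-g\big\rangle,$$
where $a,b$ run through the second part. Let $\bar T_k$ and $\bar U_k$ be the averages over the test groups, and set
$$\hat\rho_k=2\bar T_k+\sqrt{(\bar U_k)_+}+A\Big(\frac{2^k}N+\kappa\Big),\qquad\kappa=\tau+(Nl)^{-1/(3+s)}.$$
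Finally, let $(\hat f,\hat\rho)=(\hat f_{\hat k},\hat\rho_{\hat k})$, where $\hat k$ minimizes $\hat\rho_k$.

**Theorem 3** *Let $l\ge2$. For a suitable $A=A(r,L,\gamma)$ this pair is honest on $\mathcal F$ for every $\mu$. Moreover, for all $\alpha\in(0,1]$, $\Lambda>0$ and $\mu$,*
$$\sup_{f\in\mathcal F_\alpha}\mathbf E\hat\rho\le C(\varepsilon+\tau+\omega\log N)\qquad\text{and}\qquad\sup_{f\in\mathcal G_\alpha}\mathbf E\hat\rho\le C(\varepsilon+\tau).$$

*Remark 2* The proofs show that $\varepsilon$ is the minimax estimation rate on both $\mathcal F_\alpha$ and $\mathcal G_\alpha$. Its term $N^{-1/D}$, which is smaller than the second term of (1), is the usual nearest neighbor rate for noiseless data (cf. Kohler and Krzyżak 2013). Thus the two classes are equally hard for estimation, although their optimal error bounds can differ by a power of $N$.

We can now say how many repetitions an honest bound needs in order to reach the estimation rate.

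**Corollary 1** *Let $l\ge2$ and $l\asymp N^\lambda$ with $\lambda\ge0$. Put*
$$\lambda^*=\begin{cases}(2-D)/(2D+s),&D<2,\\0,&2\le D\le2+s,\\(2+s)/D,&D>2+s.\end{cases}$$
*If $\lambda\ge\lambda^*$, then $R(\mathcal F_\alpha)=O(\varepsilon\log N)$, and the logarithm can be omitted for $D<2+s$. If $\lambda<\lambda^*$, then $R(\mathcal F_\alpha)/\varepsilon$ grows at least like a positive power of $N$.*

*Proof* We have $\varepsilon\asymp\varepsilon_1$ for $\lambda\le(2+s)/D$, and in particular for $\lambda<\lambda^*$. Comparing exponents shows that $\tau=O(\varepsilon_1)$ exactly when $\lambda(2D+s)\ge2-D$. For $D=2+s$, (3) gives $\omega=\varepsilon_1$. For $D>2+s$, the ratio $t/\varepsilon_1$ in (3) is bounded away from zero if $\lambda\ge(2+s)/D$, and it is polynomially small otherwise. Now apply Theorems 1 and 3. □

As in Theorem 4 of Bott and Kohler (2017), we finally allow measurement errors. We observe the covariates and variables $\bar Y_a^{(i)}$ which satisfy, for a known $\eta\in(0,1]$,

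**(A3)** $\ \frac1l\sum_{a=1}^l\mathbf E\{|\bar Y_a^{(i)}-Y_a^{(i)}|\mid X_1,\dots,X_N\}\le\eta$ almost surely for all $i$.

The errors may be dependent and biased. Define $R_\eta$ like $R(\mathcal F_\alpha)$, with honesty and the supremum extended over all errors satisfying (A3).

**Theorem 4** *Let $l\ge2$ be fixed. With constants which may also depend on $l$,*
$$c\Big(\varepsilon+\tau+\frac\omega{\log^2N}+\eta^{\frac r{2r+2}}\Big)\le R_\eta\le C\Big(\varepsilon+\tau+\omega\log N+\eta^{\frac r{2r+2}}\Big).$$

*Remark 3* In the bound of Bott and Kohler (2017), measurement errors add $\eta/h$ at bandwidth $h$. Balancing this against the bias $h^r$ gives $\eta^{r/(r+1)}$. An honest bound must pay the square root of this amount.

## 3 Application to the Lipschitz case

Let $\alpha=r=1$. For fixed $l\ge2$ the estimation rate is $N^{-1/(d+3)}$. Our results give the following orders, up to logarithmic factors when $d\ge3$.

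| Dimension | Optimal honest bound for fixed $l\ge2$ | Repetitions needed to reach $\varepsilon$ |
|---|---|---|
| $d=1$ | $N^{-1/5}$ | $N^{1/3}$ |
| $d=2$ | $N^{-1/5}$ | $2$ |
| $d=3$ | $N^{-1/6}$ | $2$ |
| $d\ge4$ | $N^{-3/(4d+6)}$ | $N^{3/d}$ |

For $l=1$ no honest bound tends to zero. For fixed $l\ge2$, measurement errors add $\eta^{1/4}$ to the honest bound, but at most a multiple of $\eta^{1/2}$ to the estimation error.

The last row has the following explanation. Condition (A2) allows a few narrow but comparatively high bumps in $y$ whose positions change quickly with $x$. They contribute little to the $L_1$-error. However, the data cannot distinguish them from many lower bumps, which contribute much more. We do not know the exact power of the logarithm in this regime.

## 4 Proofs

### 4.1 Auxiliary results for the lower bounds

Let $\mu$ be uniform and let $f_0(y)=\frac43\min\{4y,1,4(1-y)\}_+$. For $p,q\in\mathbb N$, divide $[0,1]^d$ into $p^d$ equal cubes $Q_a$ and divide $[1/4,3/4]$ into $q$ equal intervals $I_b$. Put
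$$\phi_a(x)=p\operatorname{dist}(x,\mathbb R^d\setminus Q_a)\in[0,1/2],\qquad\chi_b(y)=\sin(4\pi q(y-1/4))\,\mathbb 1_{I_b}(y).$$
For coefficients $v_{ab}\in[-M,M]$ define
$$f_v(y,x)=f_0(y)+\sum_{a,b}v_{ab}\phi_a(x)\chi_b(y).$$
We always assume $M\le q^{-r}/4$. The sum is bounded by $M/2$ and has Lipschitz constant $2\pi qM$ in $y$, so its Hölder constant is at most $2\pi Mq^r\le\pi/2$. The Hölder constant of $f_0$ is at most $16/3$, and $\int\chi_b=0$. Hence $f_v\in\mathcal F$. With $c_*=1/(2\pi(d+1))$ we have
$$\|f_v-f_{v'}\|_\mu=\frac{c_*}{p^dq}\sum_{a,b}|v_{ab}-v'_{ab}|.\tag{5}$$
Let $Z=\max_a\#\{b:v_{ab}\ne0\}$. For every $\beta\in(0,1]$ we have $\sum_a|\phi_a(x)-\phi_a(x')|\le2(p\|x-x'\|)^\beta$. Therefore
$$2Mp^\beta\le\Lambda\ \Rightarrow\ f_v\in\mathcal G_\beta,\qquad\qquad MZp^\alpha/q\le\Lambda\ \Rightarrow\ f_v\in\mathcal F_\alpha.\tag{6}$$

Let the $\sigma$-field $\mathcal A$ record all covariates, the values of the responses outside $[1/4,3/4]$, and the interval $I_b$ containing each remaining response. The distribution of this information does not depend on $v$. Each interval has probability $2/(3q)$.

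Let $n_{ab}$ be the number of observations in $Q_a\times I_b$. Given $\mathcal A$, the corresponding responses are independent. Their densities relative to the uniform distribution on $I_b$ are $1+v_{ab}\psi_e$ for $e=1,\dots,n_{ab}$. Here $\psi_e=\frac34\phi_a(X_i)\chi_b$ if observation $e$ belongs to group $i$, so $\psi_e$ is centered and bounded by one.

If $v_{ab}$ has a prior $\nu$ with moments $\nu[j]$, the joint density of these responses is
$$P_\nu=\sum_{S\subset\{1,\dots,n_{ab}\}}\nu[\#S]\prod_{e\in S}\psi_e(y_e).$$
The products are orthogonal. Hence, in $L_2$ of the uniform distribution,
$$\|P_\nu-P_{\nu'}\|^2\le\sum_{j\ge1}\binom{n_{ab}}j(\nu[j]-\nu'[j])^2.\tag{7}$$
The total variation distance is at most half of this $L_2$-distance. Under a product prior, different boxes are independent given $\mathcal A$. We will also use
$$\min\{1,\sqrt{e^x-1}\}\le\sqrt{2x}\qquad(x\ge0).\tag{8}$$

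**Lemma 1** *Let $\Pi_0,\Pi_1$ be priors on $v$ whose data distributions have total variation distance at most $1/8$. Assume that (2) holds for all $f_v$ involved, and that*
$$\Pi_0\{f_v\in\mathcal H,\ \|f_v-f_0\|_\mu\le a_0\}\ge\tfrac78,\qquad\Pi_1\{\|f_v-f_0\|_\mu\ge a_1\}\ge\tfrac34.$$
*Then $R:=\sup_{f\in\mathcal H}\mathbf E\hat\rho\ge(a_1-a_0)/16$.*

*Proof* Let $E=\{\hat\rho\le8R,\ \|\hat f-f_0\|_\mu\le8R+a_0\}$. By Markov's inequality and (2), $E$ has probability at least $5/8$ under $\Pi_0$, hence at least $1/2$ under $\Pi_1$. So under $\Pi_1$ the events $E$, $\{\|\hat f-f_v\|_\mu\le\hat\rho\}$ and $\{\|f_v-f_0\|_\mu\ge a_1\}$ occur together with probability at least $1/8$. On their intersection, $a_1\le16R+a_0$. □

**Lemma 2** *For $J\in\mathbb N$ and $u\in(0,1]$ there are distributions $\nu_0,\nu_1$ on $[-M,M]$ with equal moments up to order $J$ such that*
$$\nu_0\{v\ne0\}\le J^2u^2\qquad\text{and}\qquad\nu_1\{|v|\ne Mu\}\le J^2u^2.$$

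*Proof* By A. A. Markov's inequality, polynomials of degree at most $J$ satisfy $\max_{[0,1]}|P'|\le2J^2\max_{[0,1]}|P|$. So the functional $P\mapsto P(u^2)-P(0)$ has norm at most $2J^2u^2$ on them. By the Hahn–Banach and Riesz theorems it is represented by a signed measure $\nu^+-\nu^-$ on $[0,1]$ of at most this norm. Taking $P=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $a\le J^2u^2$.

The distributions $(\delta_0+\nu^+)/(1+a)$ and $(\delta_{u^2}+\nu^-)/(1+a)$ therefore have equal moments up to order $J$. Let $\nu_0,\nu_1$ be their images under $x\mapsto\pm M\sqrt x$ with an independent fair sign. □

### 4.2 Proof of Theorems 1 and 2

*Step 1: the term $\varepsilon$.* This step uses honesty only on $\mathcal G_\alpha$. Take $M=c_1\varepsilon$ with $c_1$ small, $q=\lfloor(4M)^{-s}\rfloor$, $p=\lfloor(\Lambda/(2M))^{1/\alpha}\rfloor$ and $v_{ab}=\pm M$. By (6), all $f_v$ belong to $\mathcal G_\alpha$.

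Suppose that $v,v'$ differ only in the coordinate $(a,b)$. The conditional distributions of the responses agree if no covariate falls into $Q_a$. Moreover, (7) and (8) bound their distance given $\mathcal A$ by $\sqrt{2n_{ab}M^2}$. Thus
$$\mathrm{TV}\le\min\Big\{Np^{-d},\sqrt{2NlM^2/(p^dq)}\Big\}\le C\min\Big\{NM^D,\sqrt{NlM^{2+s+D}}\Big\}\le\frac12$$
for small $c_1$.

By Assouad's lemma, for any estimate $\hat v$ the maximal expected fraction of wrong signs is at least $(1-\max\mathrm{TV})/2\ge1/4$. Let $f_{\hat v}$ be a member of the family closest to $\hat f$. Then $\|f_{\hat v}-f_v\|_\mu$ is at most $2\hat\rho$ on the event in (2), and it is always at most $2c_*M$. By (5),
$$c_*M/2\le2\sup_{\mathcal G_\alpha}\mathbf E\hat\rho+2c_*M\gamma.$$
Hence $\sup_{\mathcal G_\alpha}\mathbf E\hat\rho\ge c_*M/8$.

*Step 2: the term $\tau$.* Take $M=c_2\tau$, $q=\lfloor(4M)^{-s}\rfloor$ and $p=(Nl)^2$. Let $\Pi_0$ be the point mass at $v=0$. Under $\Pi_1$ let the $v_{ab}$ be independent and uniform on $\{\pm M\}$. By (7), the conditional $\chi^2$-divergence satisfies
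$$1+\chi^2\le\prod_{a,b}\sum_{j\ge0}\binom{n_{ab}}{2j}M^{4j}\le\exp\Big(M^4\sum_{a,b}\binom{n_{ab}}2\Big).\tag{9}$$
Counting pairs within groups and between groups gives
$$\mathbf E\sum_{a,b}\binom{n_{ab}}2\le\frac{Nl(l-1)+(Nl)^2p^{-d}}{2q}\le\frac{\tau^{-(4+s)}}{2q}.$$
By (8) and Jensen's inequality, $\mathrm{TV}\le C(M/\tau)^{(4+s)/2}\le1/8$ for small $c_2$. Lemma 1 with $\mathcal H=\{f_0\}$, $a_0=0$ and $a_1=c_*M$ shows that $\mathbf E\hat\rho\ge c\tau$ at $f_0\in\mathcal G_\alpha$.

*Step 3: the term $\omega_\vartheta$.* Assume the conditions of Theorem 2 and write $R=\sup_{\mathcal F_\alpha}\mathbf E\hat\rho$. Since $\mathcal G_\alpha\subset\mathcal F_\beta$, Step 1 gives $R\ge c\varepsilon$. Take $t$ from (3) and set $m=(Nlt^D)^{-1/(2+s)}$. Then
$$Nt^D\ge1,\qquad t\le\min\{1,\varepsilon\},\qquad m\le t^\vartheta,\qquad m^{1+s}\le t,\qquad tm=\omega_\vartheta^2.$$
If $m\le t$, then $\omega_\vartheta\le\varepsilon$ and we are done. So assume $t<m$. Put $c_3=\min\{1,\Lambda\}/4$ and
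$$J=\lceil\log_2(2^{d+5}N^{1+s})\rceil,\quad p=\lceil t^{-1/\alpha}\rceil,\quad q=\lfloor m^{-s}\rfloor,\quad M=\frac{c_3m}J,\quad u=\frac1J\sqrt{\frac t{8m}}.$$
Then $J\ge6$, $M\le q^{-r}/4$ and $p^dq\le2^dN^{1+s}\le2^{J-5}$. Also $2Mp^\beta\le4Mt^{-\vartheta}\le\Lambda$, so every $f_v$ belongs to $\mathcal F_\beta$. Under $\Pi_0$ and $\Pi_1$, let the coefficients be independent with the distributions $\nu_0$ and $\nu_1$ of Lemma 2. We check the three conditions of Lemma 1.

Under $\Pi_0$, the number of nonzero coefficients belonging to one cube is binomial with mean at most $\zeta:=tm^{-1-s}$, and $\zeta\ge1$. Chernoff's bound yields
$$\Pi_0\{Z>J\zeta\}\le p^d(e/J)^{J\zeta}\le p^d2^{-J}\le1/8.$$
If $Z\le J\zeta$, then $MZ/q\le2c_3t$. Since $p^\alpha\le2/t$, (6) and (5) then give $f_v\in\mathcal F_\alpha$ and $\|f_v-f_0\|_\mu\le c_*t$.

Under $\Pi_1$, the expected fraction of coefficients with $|v_{ab}|\ne Mu$ is at most $1/8$. With probability at least $3/4$ this fraction is at most $1/2$, and then
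$$\|f_v-f_0\|_\mu\ge c_*Mu/2=c\,\omega_\vartheta/J^2.$$

By (7), the conditional total variation distance in one box is at most
$$\Big(\sum_{j>J}\frac{(n_{ab}M^2)^j}{j!}\Big)^{1/2}\le2^{-J}e^{2M^2n_{ab}}.$$
Each group falls into $Q_a$ with probability at most $t^D$, and then contributes a binomial$(l,2/(3q))$ number to $n_{ab}$. We have $e^x-1\le2x$ on $[0,1]$ and $4lM^2/q\le lm^{2+s}/2=1/(2Nt^D)\le1/2$. Consequently
$$\mathbf Ee^{2M^2n_{ab}}\le\big(1+t^D(e^{4lM^2/q}-1)\big)^N\le(1+1/N)^N\le e.$$
Summing over the boxes gives $\mathrm{TV}\le e\,p^dq\,2^{-J}\le1/8$.

Lemma 1 now yields $16R\ge c\,\omega_\vartheta/J^2-c_*t$. Since $t\le\varepsilon\le CR$ and $J\le C\log N$, Theorem 2 follows. Theorem 1 follows from Steps 1 and 2 and from Theorem 2 with $\beta=\alpha/(1+s)$. □

### 4.3 Proof of Theorem 3

Fix a test group $i$ and write $f_i=f(\cdot,X_i)$. For $j\ge0$, let $\bar f_j$ be the average of the true densities of the $2^j$ groups used in $\varphi_j$, and let $\bar f_{-1}=f_i$. Put
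$$z_j=|\varphi_j-\bar f_j|,\qquad b_j=|\bar f_j-f_i|,\qquad t_j=(2^j/N)^{1/D}.$$
All true densities are bounded by $L$, and all kernel estimates vanish outside $[-1,2]$.

*Step 1: two standard bounds.* Condition on the covariates. Consider a kernel estimate of $n$ responses and let $m=n^{-1/(2+s)}$. Its pointwise bias for the average density is at most $Lm$. Its summands are bounded by $m^{-s}$ and have second moments at most $Lm^{-s}$. By Bernstein's inequality it deviates from its mean by more than $\sqrt{2Lu}\,m+um^2$ with probability at most $2e^{-u}$. As $l_1\ge l/3$ for $l\ge3$, we obtain for all $f\in\mathcal F$ and all $y$
$$\mathbf P\{z_j(y)>3Lu\,m_j\}\le2e^{-u}\qquad(u\ge1,\ j\ge-1).\tag{10}$$
For $l=2$ and $j=-1$ this is trivial, since $m_{-1}=1$.

Next consider $X_i$ together with the learning covariates. Around each of these $N_1+1$ points place an open cube whose side is the distance to its $2^j$th nearest neighbor. No point lies in more than $2^j$ of these cubes. Otherwise the center of the largest cube containing it would have $2^j$ other centers at a distance smaller than the side of that cube. So the volumes sum to at most $2^{d+j}$. By exchangeability, the neighbor distance $\varrho_j$ of $X_i$ satisfies $\mathbf E\varrho_j^d\le C2^j/N$. For $f\in\mathcal F_\alpha$ we have $\|b_j\|_1\le\Lambda\varrho_j^\alpha$, and Jensen's inequality gives
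$$\mathbf E\|b_j\|_1^a\le Ct_j^a\qquad(1\le a\le D).\tag{11}$$
For $f\in\mathcal G_\alpha$ the same bound holds for $\|b_j\|_2$.

*Step 2: honesty.* Let $f\in\mathcal F$, and let $\mathbf E'$ and $\mathbf P'$ refer to conditioning on the learning groups. Put
$$\Delta=K_h*f_i-g,\qquad\theta_k=\mathbf E'\|\Delta\|_2^2,\qquad e_k=\mathbf E'T_{k,i}.$$
We have $\|\varphi_k-f_i\|_1\le T_{k,i}+\|g-f_i\|_2$ and $\|K_h*f_i-f_i\|_2\le2L\tau$. Therefore
$$\|\hat f_k-f\|_\mu\le e_k+\sqrt{\theta_k}+2L\tau.\tag{12}$$

With $\xi_a=K_h(\cdot-Y_a^{(i)})-K_h*f_i$ we can write
$$U_{k,i}=\|\Delta\|_2^2+\frac2{l_2}\sum_a\langle\xi_a,\Delta\rangle+W_i,\qquad W_i=\frac1{l_2(l_2-1)}\sum_{a\ne b}\langle\xi_a,\xi_b\rangle.$$
Given $X_i$, the term $W_i$ is a degenerate U-statistic, and it does not depend on $k$. Its kernel has second moment at most $L\|K_h*K_h\|_2^2\le L/h$. Thus its average over the test groups satisfies
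$$\mathbf E'\bar W^2\le\frac C{hNl^2}\le C\tau^4.$$
Given $X_i$, the learning groups and the first part of group $i$, the linear term is centered and has variance at most $4L\|\Delta\|_2^2/l_2$.

By (4), $|g-f_i|\le w_{-1}+z_{-1}$, and $z_{-1}$ is independent of the learning groups. Hence (10) gives $\mathbf E'\|\Delta\|_2^4\le CV^4$, where $V=\tau+l^{-1/(2+s)}\log N$. Since $1/l\le CV^2$, the variable $U_{k,i}-W_i$ has conditional mean $\theta_k$ and conditional variance at most $CV^4$. Summing these variances over $k\in\mathcal K$ gives
$$\mathbf E'\max_k(\bar U_k-\theta_k)^2\le C\Big(\tau^4+\frac{V^4\log N}N\Big)\le C\kappa^4.\tag{13}$$
For the last inequality we must bound $l^{-1/(2+s)}N^{-1/4}\log^{5/4}N$ by $C\kappa$. If $l\le N^{1/10}$, this follows from $\tau\ge N^{-6/25}$. If $l>N^{1/10}$, then $l^{-1/(2+s)}\log^{5/4}N\le Cl^{-1/(3+s)}$, and always $N^{-1/4}\le N^{-1/(3+s)}$.

By (13) and Markov's inequality, with probability at least $1-\gamma/2$ we have $\theta_k\le\bar U_k+C\kappa^2$ for all $k$.

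Since $0\le T_{k,i}\le2$, Chebyshev's inequality gives $\mathbf P'\{\bar T_k<e_k/2\}\le16/(Ne_k)$ whenever $e_k>0$. Therefore
$$\mathbf P'\Big\{e_k>2\bar T_k+\frac{64\cdot2^k}{\gamma N}\Big\}\le\gamma2^{-k-2},$$
and these probabilities sum to at most $\gamma/2$. Together with (12) we get, for a suitable $A(r,L,\gamma)$,
$$\mathbf P\{\|\hat f_k-f\|_\mu\le\hat\rho_k\text{ for all }k\in\mathcal K\}\ge1-\gamma.\tag{14}$$
This proves honesty.

*Step 3: the $L_2$-error of $g$.* Let $f\in\mathcal F_\alpha$, and fix $k$ and $y\in[0,1]$. Call an index $j\in\{-1,\dots,k\}$ good if $|\varphi_j(y)-f_i(y)|\le w_j$. After the step of (4) with a good index $j$, the error at $y$ is at most $2w_j$, and it is no larger than before that step. There are three cases.

- If all indices are good, the final error is at most $w_k$.
- If the smallest bad index is $j\ge0$, the final error is at most $2w_{j-1}\le6w_j$.
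- If $-1$ is bad, the final error is at most $2z_{-1}(y)$.

Passing from $g_{-1}$ to $g$ does not increase the error. So on $[0,1]$,
$$(g-f_i)^2\le w_k^2+36\sum_{j=0}^kw_j^2\big(\mathbb 1_{\{b_j>w_j/2\}}+\mathbb 1_{\{z_j>w_j/2\}}\big)+4z_{-1}^2\mathbb 1_{\{z_{-1}>w_{-1}\}}.$$
By (10), $\mathbf P\{z_j(y)>w_j/2\}\le2e^{-(k-j+1)}$. By (10) and the Cauchy–Schwarz inequality, the last term has expectation at most $Cm_{-1}^2e^{-(k+2)}$. Since $m_j^2\le2^{2(k-j)/3}m_k^2$ and $2^{2/3}<e$, it follows that
$$\mathbf E\|g-f_i\|_2^2\le Cm_k^2+C\sum_{j=0}^kS_j,\qquad S_j=\min\{w_j\mathbf E\|b_j\|_1,\ \mathbf E\|b_j\|_2^2\}.$$

If $D<2+s$, then (11) gives
$$\sum_jS_j\le Cm_kt_k\sum_j(k-j+1)\,2^{-(k-j)(1/D-1/(2+s))}\le Cm_kt_k.$$
If $D\ge2+s$ and $f\in\mathcal G_\alpha$, then $\sum_jS_j\le C\sum_jt_j^2\le Ct_k^2$.

It remains to treat $D\ge2+s$ and $f\in\mathcal F_\alpha$. Let $\vartheta=1/(1+s)$. The function $b_j$ has Hölder constant at most $2L$. So it is at least half of its maximum on an interval of length $2(\|b_j\|_\infty/(4L))^s$. This gives $\|b_j\|_\infty\le C\|b_j\|_1^\vartheta$, and hence $\|b_j\|_2^2\le C\|b_j\|_1^{1+\vartheta}$. By (11),
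$$S_j\le C\log N\cdot\min\{m_jt_j,\ t_j^{1+\vartheta}\}.$$
Let $t$ be as in (3). If $t_j\ge t$, then $m_jt_j=\varepsilon_1^2(t_j/\varepsilon_1)^{1-D/(2+s)}\le\omega^2$. If $t_j<t$, then $t>N^{-1/D}$, and so $t_j^{1+\vartheta}\le t^{1+\vartheta}=\omega^2$. Thus $\sum_jS_j\le C\omega^2\log^2N$.

In all cases we have shown
$$\big(\mathbf E\|g-f_i\|_2^2\big)^{1/2}\le C(m_k+t_k+\omega\log N),\tag{15}$$
and the last term can be omitted for $f\in\mathcal G_\alpha$.

*Step 4: the size of the bound.* By (10) and (11),
$$\mathbf E\|\hat f_k-f\|_\mu=\mathbf E\|\varphi_k-f_i\|_1\le C(m_k+t_k).$$
Together with (15) this bounds $\mathbf E\bar T_k$. By (13),
$$\mathbf E\sqrt{(\bar U_k)_+}\le(\mathbf E\theta_k)^{1/2}+C\kappa\le(\mathbf E\|g-f_i\|_2^2)^{1/2}+C\kappa.$$
Since $D\ge1$, we have $2^k/N\le t_k$ and $\kappa\le\tau+\varepsilon$. Hence
$$\mathbf E\hat\rho_k\le C(m_k+t_k+\varepsilon+\tau+\omega\log N),\tag{16}$$
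again without the last term on $\mathcal G_\alpha$.

Let $k^*$ be the largest $k\in\mathcal K$ with $2^k\le\max\{1,N\varepsilon_1^D\}$. Then $t_{k^*}\le\varepsilon$. Also $2^{k^*}\ge N\varepsilon_1^D/6$, so $m_{k^*}\le C\varepsilon_1$. The assertion follows from $\hat\rho\le\hat\rho_{k^*}$. □

### 4.4 Proof of Theorem 4

Put $\sigma=\eta^{r/(2r+2)}=\eta^{1/(2+2s)}$. Constants may now depend on $l$.

*Lower bound.* Zero errors satisfy (A3), so Theorem 1 applies. It remains to show $R_\eta\ge c\sigma$. Use the priors from Step 2 of Sect. 4.2 with $M=c_4\sigma$, $q=\lfloor(4M)^{-s}\rfloor$ and $p=8N^2$. Under $\Pi_0$ we add no errors. Under $\Pi_1$ we construct errors as follows.

Condition on $\mathcal A$, and consider the $n\ge1$ responses of one group which lie in one interval $I_b$. Let $P^\pm$ be their joint distribution when the coefficient is $\pm M$, and let $P^0$ be the uniform distribution on $I_b^n$. As in (9), using (8),
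$$\mathrm{TV}\big(\tfrac12(P^++P^-),P^0\big)\le M^2\sqrt{n(n-1)}\le2M^2(n-1).$$
A maximal coupling gives a Markov kernel which does not depend on $v$ and transforms $\frac12(P^++P^-)$ into $P^0$. Under either of $P^\pm$, it changes its input with probability at most $4M^2(n-1)$. We apply these kernels independently in all groups and intervals.

No response moves by more than $1/(2q)$. For a given response, the expected number of other responses of its group in the same interval is at most $l/q$. So for every $v$, the left-hand side of (A3) is at most
$$2lM^2/q^2\le CM^{2+2s}\le\eta,$$
provided that $c_4$ is small.

With probability at least $7/8$ all covariates lie in different cubes. In that case the transformed data under $\Pi_1$ have exactly the conditional distribution of the data under $\Pi_0$. The proof of Lemma 1 applies unchanged and gives $R_\eta\ge c_*M/16$.

*Upper bound.* We modify the procedure of Theorem 3 in three ways. We replace $\gamma$ by $\gamma/2$, we replace $\tau$ by $\max\{\tau,\sigma\}$, and we keep only those $k\in\mathcal K$ with $k=0$ or $m_k\ge\sigma$.

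Section 4.3 used only $(Nl^2)^{-1/(4+s)}\le\tau\le1$, so (14) and (16) hold for the modified procedure on error-free data. If $k^*$ has been removed, the largest remaining $k$ satisfies $m_k\le2\sigma$ and $t_k\le\varepsilon$. Thus, for error-free data,
$$\mathbf E\min_k\hat\rho_k\le C(\varepsilon+\tau+\omega\log N+\sigma).\tag{17}$$

Project the observed responses onto $[0,1]$, which does not increase the errors. Mark the quantities computed from them by a tilde. We have
$$\|K_h(\cdot-y)-K_h(\cdot-y')\|_\infty\le|y-y'|/h^2.$$
All bandwidths in use are at least $c\sigma^s$, and those of $\varphi_0,\varphi_1,\dots$ decrease geometrically. The nearest neighbors depend only on the covariates. So (A3) implies, with $\Gamma_i=\sum_j\|\varphi_j-\tilde\varphi_j\|_\infty$,
$$\mathbf E\Gamma_i\le C\eta\sigma^{-2s}=C\sigma^2,\qquad\mathbf E\max_k\|\hat f_k-\tilde f_k\|_\mu\le C\sigma^2.$$
The median has Lipschitz constant one in the maximum norm. Hence $\|g-\tilde g\|_\infty\le\Gamma_i$ for every $k$. Each factor in the inner products defining $U_{k,i}$ has $L_1$-norm at most $1+L$. It follows that $|T_{k,i}-\tilde T_{k,i}|\le4\Gamma_i$ and
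$$|U_{k,i}-\tilde U_{k,i}|\le2(1+L)\Big(\Gamma_i+\sigma^{-2s}\sum_a|\bar Y_a^{(i)}-Y_a^{(i)}|\Big)$$
for all $k$. Since $|\sqrt{a_+}-\sqrt{b_+}|\le\sqrt{|a-b|}$, we conclude that
$$\mathbf E\max_k\big(|\hat\rho_k-\tilde\rho_k|+\|\hat f_k-\tilde f_k\|_\mu\big)\le C_1\sigma.\tag{18}$$
Choose $k$ to minimize $\tilde\rho_k$, and report $\tilde f_k$ with the bound $\tilde\rho_k+2C_1\sigma/\gamma$. This pair is honest by (14), (18) and Markov's inequality. By (17) and (18), the expected bound has the asserted order. □
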